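# Attack-Agnostic Estimation of Sample Means Can Cost a Polynomial Factor under Local Differential Privacy with Large Budgets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A defense against manipulation attacks under *local differential privacy* (LDP) is *attack-agnostic* if it is designed without information about the attacker. Zhao et al. [1] proposed a framework of this kind, aimed at $\epsilon>1$. We ask how much accuracy an agnostic protocol must lose against protocols that are told the number of corrupted users. We consider non-interactive estimation of the sample mean of $n$ users, in the worst case over input sets and norms. The attacker selects users after seeing their reports. When only the aggregator has to adapt, the loss is known to be a constant factor. When the randomizer must also be chosen, we show that the factor is $\Omega(\min\{e^\epsilon,n\}^{1/9}/\ln^{1/3}n)$, even if only two attack sizes are possible. Conversely, a factor $O(\min\{e^{\epsilon/2}\ln n,(n/\ln n)^{1/3}\})$ always suffices, if the failure probability may rise from $n^{-3}$ to $1/n$. The bound $(n/\ln n)^{1/3}$ is tight for $\epsilon\ge n^2$, and also for non-private protocols with a limit of $N\ge2n^2$ bits per report.**

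## 1. Introduction

An LDP server sees only randomized reports, and it has to amplify them to recover a statistic. Forged reports are amplified too, so a few corrupted users can cause a large error [2], [3]. The server seldom knows how many users are corrupted. It would therefore like one protocol that is nearly optimal for every number $q$ of corrupted users, including $q=0$.

**Existing Defenses.** Two results suggest that such protocols might always exist. Zhao et al. [1] proposed RobustLDP, a general framework whose randomizers do not depend on $q$. For frequency estimation and for $\ell_1$ and $\ell_2$ mean estimation, they bound the error by an attack-free term plus a term linear in $q$. They remark that tuning the randomizer to the corruption ratio might help [1, Section 8.1], but do not quantify the gain. Jain, Orlitsky and Ravindrakumar [4] showed that an estimator working on already collected data loses at most a factor of 2 by not knowing the corruption level.

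**Our Proposal.** We study the *price of agnosticism* $\rho^*(n,\epsilon)$. This is the factor by which the best single protocol falls short of protocols tuned to $q$, on the worst mean estimation task. Our lower bounds cover all pre-defined information, randomizers and aggregators. They therefore limit every extension of the framework in [1] to general mean estimation. Table 1 shows the results.

TABLE 1: Bounds on $\rho^*(n,\epsilon)$, up to absolute constants.

| Range of $\epsilon$ | Lower bound | Upper bound |
|---|---|---|
| $[5,\ln n]$ | $e^{\epsilon/9}/\ln^{1/3}n$ | $\min\{e^{\epsilon/2}\ln n,\ (n/\ln n)^{1/3}\}$ |
| $(\ln n,n^2)$ | $n^{1/9}/\ln^{1/3}n$ | $(n/\ln n)^{1/3}$ |
| $[n^2,\infty)$ | $(n/\ln n)^{1/3}$ | $(n/\ln n)^{1/3}$ |

The price comes from two features of the setting in [1]: the budget is large, and the target is the mean of the actual dataset. Together they let a tuned protocol be far more accurate than the error of subsampling the users. A protocol with that accuracy cannot spare many users as insurance against an attack.

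Our contributions are the following.

- We construct a two-attribute task on which attack-free accuracy and robustness conflict, and determine their tradeoff up to $\sqrt{\ln n}$ over a range of parameters (Theorem 1).
- We give agnostic protocols for every task (Theorem 3). Hence the price is $e^{\Theta(\epsilon)}$ for $6\ln\ln n\le\epsilon\le\ln n$, and $n^{\Theta(1)}$ for larger $\epsilon$.
- We show that the largest price over all budgets is $\Theta((n/\ln n)^{1/3})$ (Theorem 2). This example needs $\epsilon\ge n^2$, where the budget is best read as a bandwidth limit (Corollary 1).

The hard tasks are built for this purpose. We do not claim a large price for the three tasks treated in [1].

**Roadmap.** Sections 2 and 3 give the background and the model, and Section 4 explains our approach. Sections 5 and 6 present the lower bounds, and Section 7 the upper bounds. Section 8 reviews related work and Section 9 concludes. The main proofs are in the appendices.

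## 2. Preliminaries

Throughout, $n$ exceeds a sufficiently large absolute constant. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $c>0$ is a small absolute constant. Entropy is measured in bits, and $\mathbf e_a$ is a standard basis vector.

### 2.1. Local Differential Privacy

**Definition 1.** *(LDP [5]) A randomizer $Q$ is $\epsilon$-LDP if $Q(y\mid x)\le e^\epsilon Q(y\mid x')$ for all inputs $x,x'$ and all reports $y$.*

*Randomized response* [6] with noise $\eta$, on an alphabet of size $D$, returns the input with probability $1-\eta$ and a uniform symbol otherwise. It is $\epsilon$-LDP whenever $D/\eta\le e^\epsilon$.

### 2.2. Concentration

Let $\xi_1,\dots,\xi_n$ be independent centered Euclidean vectors with $\|\xi_i\|_2\le b$ and $\mathbb E\|\xi_i\|_2^2\le\sigma^2$. By Bernstein's inequality in Hilbert space [7], with probability at least $1-n^{-5}$,

$$\Big\|\frac1n\sum_i\xi_i\Big\|_2\lesssim\sigma\sqrt{\frac{\ln n}{n}}+\frac{b\ln n}{n}.\tag{1}$$

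## 3. Problem Formulation and Existing Solutions

### 3.1. Threat Model

We use the model of [1]. The server draws pre-defined information $s$, independently of the data. Given $s$, the users independently produce reports $Y_i\sim Q_i(\cdot\mid x_i,s)$. Each $Q_i$ is $\epsilon$-LDP for every $s$. The attacker changes $\mathbf Y$ into $\mathbf Z$, and a possibly randomized aggregator computes $\hat\mu$ from $(s,\mathbf Z)$. For simplicity, $s$ and the reports take finitely many values. The lower bound proofs do not depend on this restriction.

**Attacker's capabilities.** A *$q$-attack* replaces at most $q$ reports. In particular, doing nothing is a $q$-attack.

**Attacker's knowledge.** The attacker chooses which reports to replace after seeing $s$ and $\mathbf Y$. Guarantees must hold for every pair of a dataset and an attack, so the attack may also depend on the dataset.

### 3.2. Problem Formulation

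A *task* consists of a finite set $\mathcal X$, a non-constant map $\phi:\mathcal X\to\mathbb R^d$ and a norm. The target is the sample mean $\mu(\mathbf x)=\frac1n\sum_i\phi(x_i)$, and the error is $\|\hat\mu-\mu(\mathbf x)\|$. We always round the output to a nearest possible sample mean, which at most doubles the error.

Let $R(q)$ be the smallest error that some protocol guarantees with probability $1-n^{-3}$, on every dataset and under every $q$-attack. The minimum exists because the error takes finitely many values. The protocol attaining $R(q)$ may depend on $q$, but not on the attack strategy.

**Definition 2.** *The price of a task is the infimum of the factors $\rho$ for which a single protocol has error at most $\rho R(q)$ with probability $1-1/n$, for every $q\in\{0,\dots,n\}$, every dataset and every $q$-attack. The supremum of the price over all tasks is $\rho^*(n,\epsilon)$.*

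The gap between the two confidence levels leaves room for union bounds. Our lower bounds hold even if the agnostic protocol needs to succeed only with probability $0.99$, and only at $q=0$ and one other value. They therefore also apply to the expected error used in [1].

Every task has price at least $1/2$. Indeed, $R(n)$ is at most the diameter of $\phi(\mathcal X)$, and an $n$-attack can make the reports independent of the data.

### 3.3. Existing Solutions

The following selection rule, in the style of Lepskii [8], removes the need to know $q$ at the aggregation step.

**Lemma 1.** *([4, Lemma 3]) Given points $\hat\mu_0,\dots,\hat\mu_J$ and radii $\tau_0\le\dots\le\tau_J$, one can select a point $\hat\mu$ with the following property. For every $\mu$ and $j$, if $\|\hat\mu_l-\mu\|\le\tau_l$ for all $l\ge j$, then $\|\hat\mu-\mu\|\le3\tau_j$.*

**Drawbacks.** Lemma 1 needs all the tuned estimates, and under LDP these may require different randomizers. The obvious remedy is to divide the users among the randomizers. Each estimate then carries the error of subsampling the dataset, which for large $\epsilon$ can be much larger than $R(0)$. Our lower bounds show that no other design avoids a loss in general.

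## 4. Our Proposal

### 4.1. Intuitions

In both hard tasks a user holds a pair $(a,b)$, and reporting $a$ reliably takes most of the budget. Without an attack, the best protocol collects $a$ from almost everyone and only a small sample of the information in $b$. An attacker who sees the reports can concentrate on that sample. A robust protocol must enlarge the sample, so it loses the value of $a$ for many users. This loss occurs even when nobody attacks.

### 4.2. General Framework

Fix an arbitrary protocol. In the *uniform experiment*, the inputs are independent and uniform on $\mathcal X$, and there is no attack. Bayes' rule and Definition 1 give

$$\mathrm P(x_i=x\mid s,Y_i)\le e^\epsilon/|\mathcal X|.\tag{2}$$

Let $a_i^*=a_i^*(s,Y_i)$ be a most likely value of $a_i$ under this posterior.

If $a_i^*$ is usually right, (2) limits what the report says about $b_i$, and we construct an attack. If $a_i^*$ is often wrong, we bound the attack-free error by a standard argument. Let the *posterior copy* $\mathbf x'$ be a fresh draw from the law of $\mathbf x$ given $(s,\mathbf Y)$. Given $s$, the triples $(x_i,Y_i,x_i')$ are independent. The law of each triple is invariant under swapping $x_i$ and $x_i'$.

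**Lemma 2.** *If $\|\mu(\mathbf x)-\mu(\mathbf x')\|\ge2t$ with probability at least $2\beta$, then on some dataset the attack-free error is at least $t$ with probability at least $\beta$.*

To see this, note that on the stated event $\hat\mu$ is at distance at least $t$ from one of the two means. The pairs $(\mathbf x,\hat\mu)$ and $(\mathbf x',\hat\mu)$ have the same law. Averaging over $\mathbf x$ gives the lemma.

## 5. Moderate Privacy Budgets

### 5.1. Method Description

Let $\epsilon\ge5$. Let $h\ge4$ be the largest power of two with $2h^3\le\min\{e^\epsilon,n\}$. Put $k=h^2$ and $M=\lfloor e^\epsilon/(2h^3)\rfloor$, so that

$$2h^3M\le e^\epsilon<4h^3M.\tag{3}$$

**The task.** The attribute $a$ lies in $[k]\times[M]$, which we divide into blocks $A_v=\{v\}\times[M]$. The attribute $b$ lies in a binary vector space with $h^3$ elements. With $\chi_u(b)=(-1)^{\langle u,b\rangle}$, define

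$$\phi(a,b)=\big(\mathbf e_a,(\chi_u(b))_{u\ne0}\big),\qquad \|(w,z)\|=\max\Big\{\sum_{v=1}^k\|w_v\|_2,\ \|z\|_\infty\Big\},$$

where $w_v$ is the restriction of $w$ to $A_v$. For $\epsilon\le\ln n$ we have $M<8$. Up to a constant, the task is then $\ell_1$ frequency estimation for $a$ together with all parity queries on $b$.

**Pre-defined information.** Fix $\delta\in[1/h,1/2]$. Each user receives an independent flag $s_i\sim\mathrm{Bernoulli}(\delta)$.

**Local randomizer.** If $s_i=0$, the user sends $a_i$ by randomized response with noise $1/h$. Otherwise it sends $b_i$ with noise $1/2$. Both are $\epsilon$-LDP by (3).

**The aggregator.** Invalid reports are mapped to a fixed valid symbol. With $\bar{\mathbf e}$ the uniform probability vector, the server averages

$$\hat w_i=\frac{1-s_i}{1-\delta}\cdot\frac{\mathbf e_{Z_i}-\bar{\mathbf e}/h}{1-1/h},\qquad \hat z_i=\frac{2s_i}{\delta}\,(\chi_u(Z_i))_{u\ne0}.$$

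### 5.2. Theoretical Analysis

**Theorem 1.** *Let $\epsilon\ge5$ and consider the task above.*

*(Performance guarantee) For $\delta\in[1/h,1/2]$, on every dataset and under every $q$-attack, the protocol satisfies, with probability $1-n^{-3}$,*

$$\|\hat\mu-\mu\|\lesssim h\sqrt{\frac{\delta\ln n}{n}}+\frac{q}{\delta n}.\tag{4}$$

*(Lower bound) Let $\delta\in[h^{-1/2},1/2]$ and $\sqrt{n\ln n}\le q\le\delta n$. For every $\epsilon$-LDP protocol, there is a dataset on which one of the following has probability greater than $1/100$:*

1. *without attack, the error is at least $ch\sqrt{\delta/n}$;*
2. *under a suitable $q$-attack, the error is at least $cq/(\delta n)$.*

*Consequently, $\rho^*(n,\epsilon)\gtrsim\min\{e^\epsilon,n\}^{1/9}/\ln^{1/3}n$.*

Appendix A proves the two bounds. We derive the consequence here.

If $h<8\ln n$, it follows from the price being at least $1/2$. Otherwise, let $q=\lceil h\sqrt{n\ln n}\rceil$. Using (4) with $\delta=1/h$ and with $\delta=1/2$ gives

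$$R(0)\lesssim\sqrt{h\ln n/n},\qquad R(q)\lesssim q/n.$$

Now apply the lower bound with $\delta=(\ln n/h)^{1/3}$. The condition $q\le\delta n$ holds because $h\le n^{1/3}$. In either case, the protocol loses a factor $\Omega((h/\ln n)^{1/3})$. Finally, $16h^3>\min\{e^\epsilon,n\}$.

## 6. Large Privacy Budgets

### 6.1. Method Description

To reach the exponent $1/3$, we need information that is cheap to verify once it is known, but that cannot be assembled from short pieces sent by many users. Let $\epsilon\ge n^2$ and put

$$m=\lfloor(n/\ln n)^{1/3}\rfloor,\quad r=\lfloor n/m\rfloor,\quad K=100n,\quad \ell=4\lceil n^{3/2}\rceil,\quad \Delta=2+\ell/K.$$

Let $L$ be the integer with $2L+2\ell\le\epsilon/\ln2<2L+2\ell+2$. Then $L\ge m\ell$.

The next lemma is a form of the standard existence theorem for randomness extractors; see [9] for versions in relative entropy. We include a proof in Appendix B.

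**Lemma 3.** *There are maps $\Gamma_1,\dots,\Gamma_K:\{0,1\}^\ell\to\{0,1\}^{\ell/4}$ such that every random $b$ with all point probabilities at most $2^{-\ell/4}$ satisfies*

$$\frac1K\sum_{\kappa=1}^KH(\Gamma_\kappa(b))\ge\frac\ell4-\Delta.$$

**The task.** A user holds a *record* $a\in\{0,1\}^{2L}$ and *keys* $b_1,\dots,b_m\in\{0,1\}^\ell$. Its *tags* are the $mK$ triples $(j,\kappa,\Gamma_\kappa(b_j))$. The vector $\phi(x)$ consists of $\mathbf e_a$ and the indicator vector of the tags. The norm is

$$\|(w,z)\|=\max\{\|w\|_{(r)},\|z\|_\infty\},$$

where $\|w\|_{(r)}$ is the sum of the $r$ largest absolute entries of $w$.

**Pre-defined information.** The server publishes a uniformly random function assigning a *fingerprint* of $F=\lceil10\log_2n\rceil$ bits to each possible record and tag. It also gives each user an independent uniform index $s_i\in[m]$.

**Protocol for $q=0$.** User $i$ sends its record, its key number $s_i$, and the fingerprints of all its tags. The server computes the tags of the keys it receives and uses the fingerprints to count their holders. All other tags get frequency zero.

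**Protocol for $q>0$.** View a record as a pair $(a^{(0)},a^{(1)})$ over the field with $2^L$ elements, and fix distinct field elements $\zeta_1,\dots,\zeta_n$. User $i$ sends all its keys, the value $a_i^{(0)}+\zeta_ia_i^{(1)}$, and the fingerprint of its record.

The server computes tag frequencies directly from the keys. It groups the reports by fingerprint and splits each group into pairs, leaving at most one report unpaired. Each pair gives two linear equations, whose solution is counted as two records.

Both messages have at most $2L+3\ell/2$ bits, since $mKF\le\ell/2$ and $m\ell\le L$. They are sent by randomized response with noise $2^{-\ell/2}$, which is $\epsilon$-LDP.

### 6.2. Theoretical Analysis

**Theorem 2.** *Let $\epsilon\ge n^2$ and $q=\lceil100n/m\rceil$, and consider the task above.*

*(Performance guarantee) $R(0)\lesssim m^{-2}$ and $R(q)\lesssim m^{-1}$.*

*(Lower bound) For every $\epsilon$-LDP protocol, there is a dataset on which one of the following has probability at least $1/5$:*

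1. *without attack, the error is at least $1/(4m)$;*
2. *under a suitable $q$-attack, the error is at least $1/2$.*

*Consequently, $\rho^*(n,\epsilon)\gtrsim(n/\ln n)^{1/3}$.*

The proof is in Appendix B. On this task, any protocol with attack-free error $o(1/m)$ can be driven to constant error by corrupting an $O(1/m)$ fraction of the users. A tuned protocol keeps the error at $O(1/m)$ against the same fraction.

## 7. Agnostic Protocols for Every Task

### 7.1. Method Description

Rescale and translate so that $\phi(\mathcal X)$ has diameter 1 and $\phi(x_0)=0$ for some input $x_0$. For $B\subseteq[n]$, write $\mu_B(\mathbf x)=\frac1n\sum_{i\in B}\phi(x_i)$.

To *run a protocol on $B$*, the server keeps the reports from $B$ and simulates fresh reports of $x_0$ for all other users. The result estimates $\mu_B(\mathbf x)$. A random set has *rate* $p$ if it contains each user independently with probability $p$.

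**Unequal splitting.** Let $T=\lceil e^{\epsilon/2}\rceil$, $J=\lceil\log_2n\rceil$, and $\lambda_j=2^jTR(0)$ for $0\le j\le J$. Let $q_j$ be the largest $q$ with $R(q)\le\lambda_j$, and let the protocol $\Pi_j$ attain $R(q_j)$.

The server assigns each user independently to group $B_j$ with probability $w_j$, where $w_0=1-1/T$ and $w_j=1/(TJ)$ for $j\ge1$. It runs $\Pi_j$ on $B_j$ and divides the result by $w_j$ to obtain $\hat\mu_j$. It then applies Lemma 1 with $\tau_0=12\lambda_0$ and $\tau_j=6TJ\lambda_j$ for $j\ge1$.

**Nearest plausible decoding.** This method keeps the randomizers of a protocol attaining $R(0)$ and changes only its aggregator. Let $\mathcal P=\{1,1/2,\dots,2^{-J}\}$.

Given $s$, a dataset $\mathbf x'$ and a report vector $\mathbf y'$, run the original protocol with these reports on a set $B$ of rate $p$. Let $f_p(s,\mathbf x',\mathbf y')$ be the probability that the result is farther than $R(0)$ from $\mu_B(\mathbf x')$. Call $(\mathbf x',\mathbf y')$ *plausible* if $f_p\le n^{-3/2}$ for all $p\in\mathcal P$.

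The server finds a plausible pair with $\mathbf y'$ nearest to $\mathbf Z$ in Hamming distance, and outputs $\mu(\mathbf x')$. If there is no such pair, the output is arbitrary. We make no claim of computational efficiency.

### 7.2. Theoretical Analysis

**Lemma 4.** *On every dataset and under every $q$-attack, with probability $1-1/n$, nearest plausible decoding satisfies*

$$\|\hat\mu-\mu\|\lesssim R(0)\Big(1+\frac q{\ln n}\Big)+\frac qn.$$

**Theorem 3.** *For every $\epsilon>0$,*

$$\rho^*(n,\epsilon)\lesssim\min\big\{e^{\epsilon/2}\ln n,\ (n/\ln n)^{1/3}\big\}.$$

Both are proved in Appendix C. Together with Theorem 2, this gives $\rho^*(n,\epsilon)=\Theta((n/\ln n)^{1/3})$ for $\epsilon\ge n^2$. The same answer holds under a communication constraint of the kind studied in [10].

**Corollary 1.** *Replace $\epsilon$-LDP by the requirement that each report has $N$ bits, where $N\ge2n^2$. Then the worst-case price is $\Theta((n/\ln n)^{1/3})$.*

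For the upper bound, the proof of the second bound in Theorem 3 never uses privacy and never modifies a randomizer.

For the lower bound, take the task of Section 6 with $\epsilon=(N+\ell/2)\ln2$. Both tuned messages fit in $N$ bits. Any $N$-bit protocol becomes $\epsilon$-LDP after randomized response with noise $2^{-\ell/2}$. This changes an execution with probability at most $n2^{-\ell/2}$, so Theorem 2 applies.

## 8. Related Work

**Manipulation attacks and defenses.** Cheu, Smith and Ullman [2] and Cao, Jia and Gong [3] demonstrated the vulnerability of LDP protocols. Acharya, Sun and Zhang [10] derived attacks from couplings of report distributions. Our attack in Appendix A uses their coupling method, together with a random perturbation of the input distribution as in [2]. Further guarantees cover batches [11], sparse vectors [12], and verified reports with selective dropout [13]. These works bound the error for particular tasks. None of them separates agnostic protocols from tuned ones.

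**Adaptation to unknown parameters.** The closest work is [4], discussed above. It also shows that adapting to both an unknown variance and an unknown corruption level can be impossible. In our problem the input set is known and bounded, and only $q$ is unknown. Logarithmic costs are known for private adaptation to smoothness [14], and a cost of not knowing the corruption budget is known in online pricing [15]. We know of no earlier polynomial lower bound for adaptation to $q$ alone in locally private mean estimation.

## 9. Conclusion

For sample means in general norms, no non-interactive attack-agnostic framework can be nearly optimal at large privacy budgets. The worst-case loss grows exponentially in $\epsilon$, up to logarithmic factors in $n$, until it becomes polynomial in $n$. Its maximum is $\Theta((n/\ln n)^{1/3})$.

We have not determined the exponent of $e^\epsilon$ for moderate budgets, which lies between $1/9$ and $1/2$. Our lower bounds also leave open interactive protocols and attackers who must select users in advance.

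## Appendix A. Proof of Theorem 1

**Performance guarantee.** Without attack, $(\hat w_i,\hat z_i)$ is an unbiased estimate of $\phi(x_i)$. We always have $\|\hat w_i\|_1\le4$. With probability at least $1-2\delta$, we have $s_i=0$ and $Y_i=a_i$, and then $\|\hat w_i-\mathbf e_{a_i}\|_2\lesssim\delta$. Hence $\mathbb E\|\hat w_i-\mathbf e_{a_i}\|_2^2\lesssim\delta$.

Note that $\sum_v\|w_v\|_2\le h\|w\|_2$ and $\delta n\ge\ln n$. By (1), the error in the first component is $O(h\sqrt{\delta\ln n/n})$.

Each coordinate of $\hat z_i$ is bounded by $2/\delta$ and has variance at most $4/\delta$. Apply (1) with a union bound over fewer than $n$ coordinates. The error in the second component is $O(\sqrt{\ln n/(\delta n)})$, which is dominated by the first bound because $\delta\ge1/h$.

Each replaced report moves the average by $O(1/(\delta n))$. This proves (4).

**Lower bound.** In the uniform experiment, define

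$$p_v(s)=\frac1n\sum_i\mathrm P(a_i\ne a_i^*\mid s,\ a_i\in A_v).$$

Call $s$ *lossy* if $p_v(s)\ge\delta$ for at least $k/2$ blocks.

**Case 1: $s$ is lossy with probability at least $1/2$.** Fix a lossy $s$, draw the posterior copy, and set

$$d_i=\mathbf e_{a_i}-\mathbf e_{a_i'},\qquad N_v=\sum_i\|(d_i)_v\|_2^2.$$

Then $N_v$ is at least the number of users with $a_i\in A_v$ and $a_i\ne a_i'$. Every value other than $a_i^*$ has posterior probability at most $1/2$. This count is therefore a sum of independent indicators with mean at least $np_v(s)/(2k)$.

We have $n\delta/k\ge nh^{-5/2}\ge n^{1/6}$. By Chernoff's inequality and a union bound, with probability $1-o(1)$ all blocks with $p_v(s)\ge\delta$ satisfy $N_v\ge n\delta/(4k)$. In that event,

$$\Sigma:=\sum_v\sqrt{N_v}\ge\frac h4\sqrt{n\delta}.$$

By swap invariance, multiplying the $d_i$ by independent uniform signs $\sigma_i$ preserves their joint law. It also preserves every $N_v$. Condition on the $d_i$ and let $W=\sum_i\sigma_id_i$. Expanding the powers gives

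$$\mathbb E\|W_v\|_2^2=N_v,\qquad \mathbb E\|W_v\|_2^4\le3N_v^2.$$

Hölder's inequality yields $\mathbb E\|W_v\|_2\ge\sqrt{N_v/3}$. Thus $U=\sum_v\|W_v\|_2$ has $\mathbb EU\ge\Sigma/\sqrt3$, and Minkowski's inequality gives $\mathbb EU^2\le\Sigma^2$. By the Paley–Zygmund inequality, $U\ge\Sigma/4$ with probability at least $1/12$.

Altogether, $\|\mu(\mathbf x)-\mu(\mathbf x')\|\ge\frac h{16}\sqrt{\delta/n}$ with probability at least $1/24-o(1)$. Lemma 2 gives the first alternative.

**Case 2: $s$ is lossy with probability less than $1/2$.** Draw $v$ and $u\ne0$ uniformly, independently of each other and of $s$. Then $p_v(s)<\delta$ with probability at least $1/4$.

Let $\theta=q/(50\delta n)\le1$. Under the input law $P^\pm$, the attribute $a$ is uniform on $A_v$, and independently $b$ has probability $(1\pm\theta\chi_u(b))/h^3$. Given $(s,v,u)$, the two resulting laws of $Y_i$ have total variation distance $\theta t_i$, where

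$$t_i=k\,\mathbb E\Big[\,\big|\mathbb E[\chi_u(b_i)\mathbf 1(a_i\in A_v)\mid s,Y_i]\big|\ \Big|\ s\Big].$$

The expectations here refer to the uniform experiment. In that experiment, let

$$g_i(b)=h^3\,\mathrm P(a_i=a_i^*,\,b_i=b\mid s,Y_i),\qquad \hat g_i(u)=h^{-3}\sum_bg_i(b)\chi_u(b).$$

Splitting according to whether $a_i=a_i^*$ gives

$$t_i\le\mathrm P(a_i\ne a_i^*\mid s,a_i\in A_v)+t_i',\qquad t_i'=k\,\mathbb E\big[\mathbf 1(a_i^*\in A_v)\,|\hat g_i(u)|\ \big|\ s\big].$$

By (2) and (3), $g_i\le e^\epsilon/(kM)<4h$. The average of $g_i$ is at most 1, so Parseval's identity gives $\sum_u\hat g_i(u)^2\le4h$. Therefore

$$\mathbb E_{v,u}\,t_i'\le\sqrt{4h/(h^3-1)}\le3/h\le3\delta.$$

By Markov's inequality, $\frac1n\sum_it_i'\le24\delta$ except with probability $1/8$. So with probability at least $1/8$ over $(s,v,u)$,

$$\sum_i\theta t_i\le25\,\theta\delta n=q/2.\tag{5}$$

Draw $\mathbf x^+$ i.i.d. from $P^+$, with honest reports $\mathbf Y^+$. The attacker samples each $Y_i^-$ given $Y_i^+$ from a maximal coupling of the two report laws. It submits $\mathbf Y^-$ if this takes at most $q$ replacements, and otherwise does nothing. By (5) and Markov's inequality, it submits $\mathbf Y^-$ with probability at least $1/16$.

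Draw $\mathbf x^-$ from its conditional law under $P^-$ given $(s,v,u,\mathbf Y^-)$. Then $(\mathbf x^-,s,\mathbf Y^-)$ is an honest execution. Coordinate $u$ of $\mu(\mathbf x^\pm)$ has mean $\pm\theta$ and variance at most $1/n$. Since $\theta\ge\sqrt{\ln n/n}/25$, the two means are at distance at least $\theta$ with probability $1-o(1)$.

Use the same aggregator coins in both executions. Their outputs agree whenever $\mathbf Y^-$ is submitted. One of the executions therefore has error at least $\theta/2$ with probability at least $1/32-o(1)$. Fixing $(v,u)$ and the dataset by averaging gives the second alternative. ∎

## Appendix B. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Let $S=2^{\ell/4}$. Every admissible law is a mixture of uniform laws on sets of size $S$. By concavity of entropy, it suffices to treat these sets, of which there are at most $2^{\ell S}$.

Choose the maps uniformly and independently, and fix a set. The law $\pi_\kappa$ of $\Gamma_\kappa(b)$ is the empirical distribution of $S$ uniform draws from $S$ symbols. It has at most $\binom{2S-1}{S}\le4^S$ possible values. It equals a given $\pi$ with probability at most $2^{-S(\ell/4-H(\pi))}$ [16, Theorem 11.1.4].

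Each tuple $(\pi_1,\dots,\pi_K)$ violating the lemma thus has probability less than $2^{-SK\Delta}$. The probability of any violation is less than $2^{\ell S}4^{SK}2^{-SK\Delta}=1$. ∎

**Performance guarantee.** A dataset contains at most $n^3$ distinct records and tags. Except with probability $2n^{-4}$, their fingerprints are distinct and randomized response changes no message. We work on this event.

For $q=0$, the record histogram and all discovered tags are counted exactly. A tag with at least $7m\ln n$ holders is missed by the indices $s_i$ with probability at most $n^{-7}$. A union bound gives $R(0)\lesssim m\ln n/n\le m^{-2}$.

For $q>0$, each tag frequency has error at most $q/n$. Pairs of honest reports are decoded correctly. Pairs containing a replaced report, together with unpaired replaced reports, change the record counts by at most $4q$ in $\ell_1$ norm. Unpaired honest reports change each count by at most one. Hence $R(q)\lesssim(4q+r)/n\lesssim1/m$.

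**Lower bound.** In the uniform experiment, let $p(s)=\frac1n\sum_i\mathrm P(a_i\ne a_i^*\mid s)$.

**Case 1: $p(s)\ge1/m$ with probability at least $1/2$.** Fix such an $s$ and draw the posterior copy. Two independent draws from a law $\pi$ differ with probability $1-\|\pi\|_2^2\ge1-\|\pi\|_\infty$. By Chernoff's inequality, at least $n/(2m)$ users have $a_i\ne a_i'$, with probability $1-o(1)$.

The pairs $(a_i,a_i')$ are independent and have uniform marginals. Except with probability $2n^22^{-2L}$, no two pairs share a record. The two record histograms then differ by $1/n$ in at least $r$ coordinates, so their distance is at least $r/n\ge1/(2m)$. Lemma 2 gives the first alternative, with probability $1/4-o(1)$.

**Case 2: $p(s)<1/m$ with probability at least $1/2$.**

*Step 1: a report exposes few keys.* Given $(s,Y_i)$, call a value $b$ *exposed in position $j$* if, in the uniform experiment,

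$$\mathrm P(a_i=a_i^*,\ b_{ij}=b\mid s,Y_i)>2^{-\ell/2}.$$

Each position has at most $2^{\ell/2}$ exposed values. So at most $m^82^{m\ell-4\ell}$ inputs have record $a_i^*$ and eight or more exposed keys. By (2), each input has posterior probability at most $e^\epsilon2^{-2L-m\ell}\le2^{3\ell-m\ell}$. These inputs therefore have total probability at most $m^82^{-\ell}\le1/m$.

Let $E_{ij}$ be the event that $a_i\ne a_i^*$ or that $b_{ij}$ is exposed in position $j$. It follows that

$$\frac1m\sum_j\mathrm P(E_{ij}\mid s)\le\mathrm P(a_i\ne a_i^*\mid s)+\frac8m.\tag{6}$$

*Step 2: the attack.* Independently of $s$, draw $(j,\kappa)$ uniformly, and let $V$ be the image under $\Gamma_\kappa$ of a uniform key. Given $(j,\kappa,V)$, draw the inputs independently and uniformly subject to $\Gamma_\kappa(b_{ij})=V$. Thus every user holds the tag $(j,\kappa,V)$.

Write $\omega=(s,j,\kappa)$. Given $\omega$, each single pair $(x_i,Y_i)$ has the same law as in the uniform experiment given $s$. We keep the definitions of $a_i^*$ and $E_{ij}$ from that experiment.

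Set $\tilde Y_i=\bot$ on $E_{ij}$, and $\tilde Y_i=Y_i$ otherwise. If at most $q$ entries equal $\bot$, the attacker replaces those reports by a fixed default report. Otherwise it does nothing.

When $p(s)<1/m$, (6) bounds the expected number of such entries by $9n/m$. By Markov's inequality, the replacement is carried out with overall probability at least $0.45$.

*Step 3: the common tag stays hidden.* Fix $s$, $j$ and $i$. The law of $(b_{ij},\tilde Y_i)$ does not depend on $\kappa$. For every $b$ and every $y\ne\bot$,

$$\mathrm P(b_{ij}=b\mid\tilde Y_i=y)\le\frac{2^{-\ell/2}}{\mathrm P(E_{ij}^c\mid Y_i=y)},\qquad \mathrm P(b_{ij}=b\mid\tilde Y_i=\bot)\le\frac{2^{-\ell}}{\mathrm P(E_{ij})}.$$

These bounds are at most $2^{-\ell/4}$, except on values of $\tilde Y_i$ of total probability at most $2\cdot2^{-\ell/4}$. Since $V=\Gamma_\kappa(b_{ij})$, Lemma 3 gives

$$H(V\mid\omega,\tilde Y_i)\ge\ell/4-\Delta-1,\qquad H(V\mid\omega)\ge\ell/4-\Delta.$$

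As $V$ has $\ell/4$ bits, $I(V;\tilde Y_i\mid\omega)\le\Delta+1$. The $\tilde Y_i$ are independent given $(\omega,V)$, so their joint information about $V$ is at most $n(\Delta+1)$. Therefore

$$H(V\mid\omega,\tilde{\mathbf Y})\ge\frac\ell4-(n+1)\Big(3+\frac{\ell}{100n}\Big)=(0.96-o(1))\frac\ell4.$$

By Fano's inequality, any guess of $V$ from $(\omega,\tilde{\mathbf Y})$ succeeds with probability at most $0.05$.

One such guess replaces each $\bot$ by the default report and runs the aggregator. It returns the $v$ for which the tag $(j,\kappa,v)$ has the largest estimated frequency. The true frequency is 1 at $v=V$ and 0 elsewhere. So the guess is right whenever the replacement is carried out and the error is below $1/2$.

The error is therefore at least $1/2$ with probability at least $0.4$. Fixing $(j,\kappa)$ and the dataset by averaging gives the second alternative. ∎

## Appendix C. Proofs of Lemma 4 and Theorem 3

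**Proof of Lemma 4.** For each fixed $B$, running on $B$ with honest reports is an honest execution on a dataset with mean $\mu_B(\mathbf x)$. Hence $\mathbb Ef_p(s,\mathbf x,\mathbf Y)\le n^{-3}$. By Markov's inequality, the true pair $(\mathbf x,\mathbf Y)$ is plausible except with probability $|\mathcal P|n^{-3/2}\le1/n$.

Fix an outcome in which it is plausible, and let $(\mathbf x',\mathbf y')$ be the selected pair. The set $D=\{i:y_i'\ne Y_i\}$ has size at most $2q$.

If $D$ is empty, take $p=1$. With positive probability, the original aggregator's output on $\mathbf Y$ is within $R(0)$ of both means. The error is then at most $2R(0)$.

Otherwise $q\ge1$. Take the largest $p\in\mathcal P$ with $p\le\min\{1/2,\ln n/(4|D|)\}$. Then $1/p\le4+16q/\ln n$, and a set $B$ of rate $p$ avoids $D$ with probability

$$(1-p)^{|D|}\ge e^{-2p|D|}\ge n^{-1/2}.$$

Use the same $B$, simulated reports and aggregator coins for both pairs. When $B$ avoids $D$, the two runs have identical outputs. Conditional on this event, plausibility gives

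$$\|\mu_B(\mathbf x)-\mu_B(\mathbf x')\|\le2R(0),$$

except with probability $2n^{-3/2}n^{1/2}=2/n$. The left side never exceeds 1. Taking the conditional expectation and using Jensen's inequality,

$$p\,\|\mu_{D^c}(\mathbf x)-\mu_{D^c}(\mathbf x')\|\le2R(0)+2/n.$$

The users in $D$ contribute at most $2q/n$. The error is thus at most $(2R(0)+2/n)(4+16q/\ln n)+2q/n$, which proves the lemma. ∎

**The bound $(n/\ln n)^{1/3}$.** First, $R(q)\ge q/(2n)$. Indeed, there are two datasets that differ in $q$ users and have means at distance $q/n$. A $q$-attack on one of them can simulate the honest reports of the other.

Put $\rho=(n/\ln n)^{1/3}$. If $R(0)<\rho^{-2}$, then

$$\frac{qR(0)}{\ln n}\le\rho\,\frac qn\le2\rho R(q).$$

Since also $R(0)\le R(q)$, Lemma 4 gives error $O(\rho R(q))$ for every $q$.

If $R(0)\ge\rho^{-2}$, let $q^*$ be the largest $q$ with $R(q)\le\rho R(0)$, and use a protocol attaining $R(q^*)$. For $q\le q^*$, its error is at most $\rho R(0)\le\rho R(q)$. For $q>q^*$, we have $\rho R(q)>\rho^2R(0)\ge1$, and the error never exceeds 1.

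**The bound $e^{\epsilon/2}\ln n$.** We may assume $e^\epsilon\le n$, since otherwise the previous bound is smaller. Then $R(0)\ge1/(2n)$. If not, two datasets differing in one user, with means at distance $1/n$, would have disjoint success events. Privacy would then force $1-n^{-3}\le e^\epsilon n^{-3}$, which is false.

We claim that for every dataset, a set $B$ of rate $w$ satisfies

$$\|\mu_B(\mathbf x)-w\mu(\mathbf x)\|\le5\lceil we^\epsilon\rceil R(0)\quad\text{with probability at least }1-2n^{-2}.\tag{7}$$

Suppose first that $w\le e^{-\epsilon}$. Take a protocol attaining $R(0)$ and independent sets $B,B'$ of rate $w$. For $i\in B\cup B'$, draw $Y_i$ from $Q_i(\cdot\mid x_i,s)$. For all other $i$, draw it from

$$\frac{Q_i(\cdot\mid x_0,s)-w\,Q_i(\cdot\mid x_i,s)}{1-w},$$

which is a probability distribution by LDP.

Given $B$ alone, these are honest reports of the dataset that equals $\mathbf x$ on $B$ and $x_0$ elsewhere. The same holds for $B'$. Hence $\|\mu_B-\mu_{B'}\|\le2R(0)$ with probability at least $1-2n^{-3}$.

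Fix a value of $B'$ for which this probability bound still holds. Since $\|\mu_B-\mu_{B'}\|\le1$ always, taking the expectation over $B$ gives

$$\|w\mu-\mu_{B'}\|\le2R(0)+2n^{-3}\le3R(0).$$

Thus $\|\mu_B-w\mu\|\le5R(0)$ except with probability $2n^{-3}$.

For general $w$, assign each member of $B$ independently and uniformly to one of $\lceil we^\epsilon\rceil\le n$ parts. Each part has rate at most $e^{-\epsilon}$. Summing over the parts proves (7).

Now consider unequal splitting. Each user runs one $\epsilon$-LDP randomizer, so the protocol is $\epsilon$-LDP. Since $T\ge2$, we have $\lambda_J\ge1$ and $q_J=n$.

Apply (7) to $B_1,\dots,B_J$ and to the complement of $B_0$. Each of these sets has rate at most $1/T$, and $\lceil e^\epsilon/T\rceil\le T$. Except with probability $2(J+1)n^{-2}$,

$$\|\mu_{B_l}-w_l\mu\|\le5TR(0)=5\lambda_0\qquad\text{for }0\le l\le J.$$

Given a $q$-attack, let $j$ be the least index with $q\le q_j$. Conditional on the groups, running $\Pi_l$ on $B_l$ is an execution of $\Pi_l$ under a $q$-attack. For each $l\ge j$, it is therefore within $\lambda_l$ of $\mu_{B_l}$, except with probability $n^{-3}$. Altogether, with probability at least $1-1/n$,

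$$\|\hat\mu_l-\mu\|\le(\lambda_l+5\lambda_0)/w_l\le\tau_l\qquad\text{for all }l\ge j.$$

Lemma 1 and rounding give error at most $6\tau_j$. If $j=0$, this equals $72TR(0)\le72TR(q)$. If $j\ge1$, then $R(q)>\lambda_{j-1}=\lambda_j/2$, so the error is at most $72TJR(q)$. Since $TJ\lesssim e^{\epsilon/2}\ln n$, Theorem 3 follows. ∎
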